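# Order-Optimal Efficiency of Anonymous Priority-Based Schedulers for Soft Real-Time Applications with NBUE Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft real-time users sharing $m$ cores can be served by ranking them in every period of length $\delta$ and handing the ranking to a task scheduler. For New Better than Used in Expectation (NBUE) workloads with means at most $\mu$, Du and de Veciana gave such a policy that loses at most a fraction $\mu/\delta$ of the feasible Quality of Service (QoS) region. For deterministic workloads they gave one that loses at most $\mu/(m\delta)$. We determine, up to an absolute constant, how far these guarantees can be improved by *anonymous* task schedulers, whose only information about the users is the ranked list of their workload distributions. For NBUE workloads with standard deviations at most $\sigma$, where $0<\sigma\le\mu$ and $\delta\ge2\mu$, the optimal worst-case loss is

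$$\Theta\left(\frac{\mu}{m\delta}+\frac{(\mu\sigma^2)^{1/3}}{\delta}\right).$$

A similar formula covers every $\delta>\mu$. The lower bound holds for every ranking rule. In particular, over all NBUE workloads, no anonymous scheduler improves the loss $\mu/\delta$ by more than a factor $4e$, however many cores there are. The upper bound is attained by largest deficit first with a new scheduler that works greedily and then finishes with one budgeted batch.

**Additional Key Words and Phrases:** Soft real-time applications, largest deficit first, efficiency ratio, lower bounds, workload variability

## 1. Introduction

Cloud platforms host Soft Real-Time (SRT) applications, such as baseband processing and video conferencing. Their tasks are useless after the deadline, but need only be on time in a prescribed fraction of periods. Du and de Veciana [2016a] proposed a two-part design for such users. A *user prioritization* rule, e.g., Largest Deficit First (LDF), tracks QoS and ranks the users. A *task scheduler* then turns the ranking into a schedule on $m$ cores, and needs to know nothing about QoS.

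They proved two guarantees for period length $\delta$ and mean workloads at most $\mu$. For NBUE workloads, LDF with greedy scheduling achieves a fraction $\gamma_1=1-\mu/\delta$ of the feasible QoS region. For deterministic workloads, LDF with task selection followed by optimal scheduling (TS/LLREF) achieves $\gamma_2=1-\mu/(m\delta)$. Only the second guarantee improves with the number of cores. This raises three questions:

- Can a better task scheduler make the loss vanish with $m$ for random workloads too?
- How much variability does it take to lose the benefit of many cores?
- Which scheduler should be used between the two extremes?

***Related Work.*** Du and de Veciana [2016a] show that $\gamma_1$ is tight for greedy scheduling. Their example has deterministic workloads, and their other scheduler handles it well. For small variability they propose running TS/LLREF on inflated workload estimates, and test this by simulation. We know of no published guarantee in this model that depends on the variance, and of no lower bound that covers a class of task schedulers.

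Prioritizing by deficits is optimal for one resource with geometric workloads [Hou et al. 2009]. The work in [Dimakis and Walrand 2006; Kang et al. 2013; Du and de Veciana 2016b] analyzes LDF or longest-queue-first when the effect of each ranking is given. Here both the ranking rule and its effect are optimized. Xu and Zhong [2019] study the capacity lost when a scheduler observes queues through a general channel. We consider one specific restriction on information and find its cost in terms of the workloads.

Variance-dependent guarantees are known in stochastic scheduling for weighted completion time, see e.g., [Möhring et al. 1999; Jäger and Skutella 2018]. That objective involves neither deadlines nor per-user requirements.

Our proofs borrow several ideas. Comparing all prefix sums of one allocation with their separate optima is the approximate majorization of Goel and Meyerson [2006]. The choice between two rates of return in Section 4.3 resembles one-way trading [El-Yaniv et al. 2001]. Our final batch uses the inflated estimates mentioned above and a version of the level algorithm [Muntz and Coffman 1970; Cho et al. 2006], analyzed in the manner of Graham [1966].

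***Our Contributions.*** We consider NBUE workloads with means at most $\mu<\delta$ and standard deviations at most $\sigma\in(0,\mu]$. Task schedulers are anonymous (Definition 2.1), as are both schedulers above.

First, we prove that every ranking rule combined with every anonymous scheduler has worst-case loss at least $(\mu\sigma^2)^{1/3}/(4e\delta)$, for every $m$. The loss is measured against the true feasibility region. We also give a simple example in which a loss of this order occurs with only $2m$ users.

Second, we give an anonymous scheduler for heterogeneous users. For $\delta\ge 2\mu$, its efficiency ratio under LDF is at least

$$1-\frac{\mu}{\delta}\left(\frac1{\sqrt m}+4\Big(\frac\sigma\mu\Big)^{1/3}\right)^2 .$$

This tends to $\gamma_2$ as $\sigma\to0$.

Finally, our bounds match up to an absolute constant for all $m$ and all $0<\sigma\le\mu<\delta$. For $\delta\ge2\mu$, they show that adding cores improves the order of the worst-case loss until $m$ is about $(\mu/\sigma)^{2/3}$, and no further.

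***Paper Organization.*** Section 2 sets up the model. Section 3 bounds the core time that any schedule must waste, and Section 4 derives lower bounds for prioritization-based policies. Section 5 presents the matching policy and Section 6 concludes. One lemma is proved in the Appendix.

## 2. System Model

We use the model of Du and de Veciana [2016a], with an added bound on the variances.

### 2.1. SRT Users and Computing Infrastructure

There are $n$ users and $m$ identical cores. Every user releases one task at the start of each period, and the task is dropped if it is not complete $\delta$ time units later. A task occupies at most one core at a time. Preemption and migration are free.

Workloads are independent across users and periods. Those of user $i$ are distributed as $W_i$, with mean $\mu_i>0$, and are NBUE:

$$\mathrm E[(W_i-t)^+]\le\mu_i\Pr(W_i>t)\qquad\text{for all }t\ge0. \tag{1}$$

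Integrating (1) over $t$ gives $\mathrm{Var}(W_i)\le\mu_i^2$.

A *schedule* is a non-clairvoyant, possibly randomized, rule for running the tasks of one period. It may use the workload distributions, but it learns a workload only when the task completes.

### 2.2. SRT QoS Feasibility

User $i$ requires a fraction $q_i$ of its tasks to complete. Let $Y_i(t)$ indicate a completion in period $t$. The user's deficit evolves as $X_i(t+1)=[X_i(t)+q_i-Y_i(t+1)]^+$.

A policy $\eta$ *fulfills* $\mathbf q$ if the deficit chain is positive recurrent. In that case each user's long-run completion rate is at least $q_i$. Let $F_\eta$ be the set of vectors fulfilled by $\eta$, and let $F$ be the union of these sets over all non-clairvoyant policies. The *efficiency ratio* of $\eta$ is

$$\gamma_\eta=\sup\{\gamma:\gamma F\subseteq F_\eta\},$$

and its *loss* is $1-\gamma_\eta$. Requirements and scaling factors are rational, so deficits lie on a lattice.

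### 2.3. Prioritization-Based Policies

Before each period, a prioritization rule chooses a ranking $\mathbf d$ of the users. It may use $\mathbf q$, the distributions and the history. LDF ranks users by decreasing deficit. A task scheduler then chooses the schedule.

**Definition 2.1.** A task scheduler is **anonymous** if the schedule it applies to the ranked tasks is determined by $m$, $\delta$ and the list of workload distributions in priority order.

Such a scheduler may randomize, preempt, react to completions within the period and use unlimited computation. It does not see user names, requirements, deficits or earlier periods. Greedy and TS/LLREF, with ties broken by priority, are anonymous. Some restriction of this kind is needed to separate the two parts of the design. A scheduler that knew $\mathbf q$ could ignore the ranking, and one that saw names could be sent instructions encoded in the permutation.

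**Definition 2.2.** Let $m\ge1$ and $0<\sigma\le\mu<\delta$. The **optimal worst-case loss** is

$$\ell^*=\sup_{\text{systems}}\ \inf_\eta\,(1-\gamma_\eta).$$

The supremum is over all $n$ and all NBUE workloads with $\mu_i\le\mu$ and $\mathrm{Var}(W_i)\le\sigma^2$. The infimum is over all combinations of a prioritization rule with an anonymous scheduler.

When $\sigma=\mu$ the variance condition is automatic. Throughout we write

$$b=(\mu\sigma^2)^{1/3},\qquad \beta=\min\{b,\ \delta-\mu\},\qquad \kappa=\min\{1,\ \sigma^2/\beta^2\}. \tag{2}$$

Then $\sigma\le b\le\mu$ and $\beta\le\kappa\mu$. If $\delta\ge\mu+b$, and in particular if $\delta\ge2\mu$, then $\kappa=(\sigma/\mu)^{2/3}$ and $\kappa\mu=b$.

For a set $S$ of users, let $T_S=\min\{\sum_{i\in S}W_i,\ m\delta\}$, and let $D(S)$ be the set of rankings that place $S$ first. Let $p_i(\mathbf d)$ be the probability that task $i$ completes under a given scheduler and ranking $\mathbf d$. We use two known facts.

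**Proposition 2.3** [Du and de Veciana 2016a].

(a) *Every $\mathbf q\in F$ satisfies $\sum_{i\in S}\mu_iq_i\le\mathrm E[T_S]$ for all $S$.*

(b) *If $\sum_{i\in S}\mu_iq_i<\sum_{i\in S}\mu_ip_i(\mathbf d)$ for all nonempty $S$ and all $\mathbf d\in D(S)$, then LDF with this scheduler fulfills $\mathbf q$.*

Part (a) is the first step in the proof of their Theorem 4.3. Part (b) is their Theorem 4.2 with weights $\mu_i$.

## 3. The Gap to the Outer Bound

Call $\mu_i$ the *value* of completing task $i$. The outer bound of Du and de Veciana says that the expected value completed in a period is at most $m\delta$. In this section we find workloads for which every schedule falls well short of this bound.

Fix a schedule and a task $i$. Let $u_i(t)$ be the service that $i$ would receive by time $t$ if it never completed, with the other workloads and all random choices unchanged. (The schedule may be extended arbitrarily to histories of probability zero.) The function $u_i$ is independent of $W_i$ and grows at rate at most 1. By non-clairvoyance,

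$$\text{task $i$ receives }\min\{W_i,u_i(t)\}\text{ by time $t$, and completes iff }W_i\le u_i(\delta). \tag{3}$$

**Lemma 3.1.** *Suppose $\lambda>0$ and $x\in[0,\delta]$ satisfy*

$$\mu_i\Pr(W_i\le u)\le\lambda\,\mathrm E[\min\{W_i,(u-x)^+\}]\qquad\text{for all }u\in[0,\delta]. \tag{4}$$

*Then, under any schedule, $\mu_i\Pr(i\text{ completes})$ is at most $\lambda$ times the expected service of $i$ by time $\delta-x$. Every NBUE workload satisfies (4) with $\lambda=1$ and $x=0$.*

*Proof.* Condition on $u_i$ and take $u=u_i(\delta)$ in (4). Then use (3) and $u_i(\delta-x)\ge(u_i(\delta)-x)^+$. For $\lambda=1$ and $x=0$, inequality (4) is a rearrangement of (1). ∎

**Definition 3.2.** For a workload $W$, let $C(k)$ be the supremum over schedules of the expected number of completions among $k$ independent copies of $W$. The **gap** of $W$ is

$$g(W)=m\delta-\mathrm E[W]\,\sup_k C(k).$$

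If $W$ satisfies (4), summing Lemma 3.1 over the tasks gives

$$g(W)\ge m\delta-\lambda m(\delta-x). \tag{5}$$

**Proposition 3.3.** *Let $g^*$ be the supremum of $g(W)$ over NBUE workloads with mean less than $\mu$ and variance less than $\sigma^2$. Then*

$$g^*\ge\max\Big\{\frac\mu2,\ \frac{mb}{e},\ \frac{m\kappa\mu}{16}\Big\}.$$

Intuitively, the middle term comes from the last task on each core. Leaving a safety margin $x$ wastes $x$ time units. The task may overrun that margin with probability of order $\sigma^2/x^2$, which wastes value $\mu$. The sum $x+\mu\sigma^2/x^2$ is always at least of order $b$. The proof shows that preemption cannot avoid this trade-off.

*Proof.* (i) Let $j=\lfloor m\delta/\mu\rfloor\ge1$, and let $W$ be a constant $a\in(m\delta/(j+1),\mu)$. At most $j$ tasks complete, so $g(W)\ge m\delta-ja$. Letting $a$ decrease to $m\delta/(j+1)$ gives $g^*\ge m\delta/(j+1)\ge\mu/2$.

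(ii) Take $0<\nu<\mu$, and set $p=b/\mu$, $s=p\nu/e$ and $a=\nu-ps>0$. Let $W$ equal $a$ plus, with probability $p$, an exponential variable of mean $s$. Its mean is $\nu$ and its variance is at most $2ps^2<\sigma^2$. Its mean residual workload is $\nu-t$ at ages $t<a$ and $s<\nu$ afterwards, so it is NBUE.

For $\lambda=1$ and $x=s$, condition (4) reads

$$\int_{(u-s)^+}^\infty\Pr(W>t)\,dt\le\nu\Pr(W>u).$$

This holds for $u<a$, where the right side is $\nu$. For $u\ge a$, use the bound $\Pr(W>t)\le e^{-(t-a)/s}$, valid for all $t$. The left side is then at most $es\,e^{-(u-a)/s}=\nu\Pr(W>u)$. By (5), $g(W)\ge ms$, which tends to $mb/e$ as $\nu\uparrow\mu$.

(iii) If $\beta=b$ or $\beta>\mu/2$, then $\kappa\mu\le b^3/\beta^2\le4b$, and the third bound follows from the second. So assume $\beta=\delta-\mu\le\mu/2$.

Set $p=\kappa/4$ and $\Delta=3\beta/2$. Take $\nu\in(\mu-\beta/8,\mu)$ and $a=\nu-p\Delta$. Let $W=a+\Delta$ with probability $p$, and $W=a$ otherwise. Its mean is $\nu$, its variance is at most $p\Delta^2<\sigma^2$, and it is NBUE because $\Delta\le3\mu/4<\nu$.

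Since $a+\Delta\ge\nu+9\beta/8>\delta$, condition (4) holds with $x=0$ and $\lambda=\nu(1-p)/a$. By (5),

$$g(W)\ge m\delta\,\frac{p(\nu-\Delta)}a\ge m\mu\, p\Big(1-\frac\Delta\nu\Big).$$

Letting $\nu\uparrow\mu$ gives $g^*\ge m\kappa\mu/16$. ∎

## 4. Limits of Prioritization-Based Policies

A gap does not by itself imply a loss, since it affects optimal policies too. A loss arises when different requirement vectors call for different schedules and the scheduler cannot tell which one it faces.

### 4.1. A Necessary Condition for Identical Users

Suppose all users have the same workload distribution. An anonymous scheduler then applies the same schedule to the $n$ priority positions in every period. Let $\pi_1\ge\dots\ge\pi_n$ be the completion probabilities of these positions, in sorted order. We call the positions belonging to $\pi_1,\dots,\pi_k$ the *$k$ best positions*.

**Lemma 4.1.** *For identical users, any prioritization rule combined with this scheduler has an efficiency ratio $\gamma_\eta$ such that*

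$$\pi_1+\dots+\pi_k\ge\gamma_\eta\,C(k)\qquad\text{for all }k\le n.$$

*Proof.* Fix a set $S$ of $k$ users and a rational $x$ with $0\le x<C(k)/k$. Let $q_i=x$ on $S$ and $q_i=0$ elsewhere. Some schedule completes more than $kx$ of $k$ tasks in expectation. Apply it in every period to the users of $S$, in a fresh uniformly random order. Each deficit in $S$ is then a reflected random walk with negative drift. Foster's criterion, applied to $\sum_iX_i^2$, gives $\mathbf q\in F$.

Under $\eta$, the users of $S$ complete at most $\pi_1+\dots+\pi_k$ tasks per period in expectation, whatever the ranking. So $\gamma F\subseteq F_\eta$ implies $\gamma kx\le\pi_1+\dots+\pi_k$. Take suprema over $x$ and $\gamma$. ∎

### 4.2. An Example with Few Users

We begin with tasks of unit length that are occasionally delayed.

**Proposition 4.2.** *Let $0<p\le1/120$, $m\ge1/p$, $n=2m$ and $\delta=3/2$. Let each workload equal $1$ plus, with probability $p$, an exponential variable of mean $s=12p$. Every prioritization rule combined with an anonymous scheduler has loss at least $p/10$.*

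These workloads are NBUE with variance $\sigma^2\le288p^3$. The loss is therefore at least $\sigma^{2/3}/70$, however large $m$ is. Intuitively, if only $m$ users have requirements, their tasks should finish early so that delays do no harm. If all users have requirements, the cores must stay busy to the end, and this forces many of those same tasks to finish late.

*Proof.* Let $\ell$ be the loss. Let $K=\sum_j\pi_j$ be the expected number of completions, and let $f=m-(\pi_1+\dots+\pi_m)$ be the expected number of failures in the $m$ best positions.

Giving each of $m$ tasks its own core shows that $C(m)\ge m(1-pe^{-5})$, since $s\le1/10$. Jobs of length at most $\delta$ and total length at most $m\delta$ fit in one period [McNaughton 1959]. Hence $\lfloor3m/2\rfloor$ tasks can each be run for one time unit, and $C(n)\ge(1-p)\lfloor3m/2\rfloor$. Lemma 4.1 now gives

$$f\le m(\ell+pe^{-5}),\qquad \tfrac32m-K\le\tfrac32m(\ell+p)+\tfrac12. \tag{6}$$

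Divide the $ms$ units of core time in $[\delta-s,\delta]$ into three parts.

- *Time spent on the $m$ best positions.* By (3), a task with $u_i(\delta)=u$ receives expected service at most $s\Pr(W>u-s)$ in this interval. For every $u$, this is at most $(es/p)\Pr(W>u)$. So this part has mean at most $esf/p$.
- *Time spent on other tasks that complete.* Since $K\le3m/2$, the expected number of such tasks is $K-(m-f)\le m/2+f$. So this part has mean at most $s(m/2+f)$.
- *All remaining time.* None of it is spent on a task that completes, and each completion takes at least one unit. So this part has mean at most $3m/2-K$.

Adding the parts, dividing by $ms$ and using (6) yields

$$\frac12\le(e+p)\Big(\frac\ell p+e^{-5}\Big)+\frac18\Big(\frac\ell p+1\Big)+\frac1{24pm}\le\frac{3\ell}p+\frac15 .$$

Hence $\ell\ge p/10$. ∎

### 4.3. A Lower Bound for All Parameters

We next show that a small perturbation turns a quarter of any gap into a loss.

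**Theorem 4.3.** *For all $m\ge1$ and $0<\sigma\le\mu<\delta$, the optimal worst-case loss with anonymous schedulers satisfies*

$$\ell^*\ge\frac{g^*}{4m\delta}\ge\max\Big\{\frac{\mu}{8m\delta},\ \frac{b}{4e\delta},\ \frac{\kappa\mu}{64\,\delta}\Big\}.$$

*This remains true if only systems of identical users are allowed.*

The idea is to give each task two small chances of ending very early. Spare core time can then be used to try new tasks briefly. One kind of trial earns value at rate $1/2$ per unit of time. A much shorter kind earns value at rate $1$, but spreads it over so many users that a smaller group gains almost nothing. If only a smaller group has requirements, the scheduler should use the first kind. If everyone does, it should use the second.

*Proof.* Fix an NBUE workload $W$ with mean $\nu_0<\mu$, variance less than $\sigma^2$, and gap $g$. Let $h>0$ be small and put $\nu=\nu_0+h/2$. Below, the constants in $O(\cdot)$ depend only on $m$, $\delta$ and $W$.

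Define a workload $W_h$ with three stages and independent random choices:

1. Stage 1 lasts $h^3$. The task then ends with probability $h^3/\nu$.
2. Otherwise stage 2 lasts $h$. The task then ends with probability $h/(2\nu_0)$.
3. Otherwise stage 3 lasts $W$.

The mean residual workload at the start of stage 2 is $h+(1-h/(2\nu_0))\nu_0=\nu$. Hence $\mathrm E[W_h]=h^3+(1-h^3/\nu)\nu=\nu$. The mean residual decreases within each of the first two stages and is at most $\nu_0$ in the third, so $W_h$ is NBUE. Its mean and variance tend to those of $W$ as $h\to0$, so it is allowed in Definition 2.2 for small $h$.

Consider $n$ users with workload $W_h$, where

$$k_0=\lceil m\delta/h\rceil+m,\qquad J=\lceil1/h\rceil,\qquad n=Jk_0+m\lfloor\delta/h^3\rfloor.$$

Fix any prioritization rule and anonymous scheduler, and let $R=(1-\gamma_\eta)m\delta$. Let $V(k)=\nu(\pi_1+\dots+\pi_k)$, and let $U(k)$ be the expected core time spent on the $k$ best positions. Lemma 3.1 gives $\nu C(k)\le m\delta$ and

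$$V(k')-V(k)\le U(k')-U(k)\qquad\text{for }k\le k'. \tag{7}$$

Lemma 4.1 therefore gives

$$R\ge\nu C(k)-V(k)\qquad\text{for all }k\le n. \tag{8}$$

The function $U$ is nondecreasing with values in $[0,m\delta]$. So there is $k\in\{0,k_0,\dots,(J-1)k_0\}$ with $U(k+k_0)-U(k)\le m\delta h$. Fix this $k$, and write $U=U(k)$ and $V=V(k)$. By (7), $V(k+k_0)\le V+O(h)$.

*Step 1: requirements on $k+k_0$ users.* We construct a schedule for $k+k_0$ tasks. Put $k$ of them in the $k$ best positions, fill the other positions with simulated tasks, and follow the given scheduler. This earns expected value $V$ and leaves expected core time $m\delta-U$ free.

Use the free time for *trials* of the other $k_0$ tasks. A trial reserves exactly $h+h^3$ units of core time for one new task, even if that task ends sooner. Interrupted trials are resumed before new ones are opened, so at most $m$ are open at any time. At most $m\delta/h+m\le k_0$ trials are ever opened, so there are enough tasks.

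The timing of the trials is independent of the workloads being tried. A finished trial thus completes its task with probability at least $h/(2\nu_0)$, and earns expected value at least $h/2$. Therefore

$$\nu C(k+k_0)\ge V+\frac h2\Big(\frac{m\delta-U}{h+h^3}-m\Big).$$

By (8),

$$R\ge\frac{m\delta-U}2-O(h). \tag{9}$$

*Step 2: requirements on all users.* Each core can run stage 1 of $\lfloor\delta/h^3\rfloor$ different tasks, earning expected value $h^3$ from each. Hence $\nu C(n)\ge m\delta-O(h)$. By (7), $V(n)\le V+m\delta-U$. So (8) gives

$$R\ge U-V-O(h). \tag{10}$$

*Step 3: using the gap.* Among the $k$ best positions, let $U_j$ be the expected time spent in stage $j$, and let $K_j$ be the expected number of completions at the end of that stage.

Since $k=O(h^{-2})$, we have $K_1\le kh^3/\nu=O(h)$. In expectation at most $U_2/h$ tasks receive all of stage 2, and each ends there with probability $h/(2\nu_0)$. So $\nu_0K_2\le U_2/2$.

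The third stages on their own form a schedule for $k$ copies of $W$, namely the one that simulates the first two stages by idling. Lemma 3.1 gives $\nu_0K_3\le U_3$, and Definition 3.2 gives $\nu_0K_3\le m\delta-g$. Averaging these two bounds, we obtain

$$V=\nu(K_1+K_2+K_3)\le\frac{U+m\delta-g}2+O(h). \tag{11}$$

Adding (9) and (10) and then using (11),

$$2R\ge\frac{m\delta+U}2-V-O(h)\ge\frac g2-O(h).$$

Thus every policy under consideration has loss at least $g/(4m\delta)-O(h)$ on this system. Let $h\to0$, take the supremum over $W$, and apply Proposition 3.3. ∎

Taking $\sigma=\mu$ and recalling the guarantee $\gamma_1$ [Du and de Veciana 2016a, Theorem 4.3], we answer the first question of the introduction.

**Corollary 4.4.** *Over all NBUE workloads with means at most $\mu<\delta$, and for every $m$, the optimal worst-case loss with anonymous schedulers lies between $\mu/(4e\delta)$ and $\mu/\delta$.*

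## 5. An Order-Optimal LDF-Based Policy

### 5.1. The Greedy/Batch Task Scheduler

Reserving a safety margin for every task is wasteful when a core runs many tasks. The scheduler below allows each of its last tasks a margin $\beta$, but selects those tasks by their means and keeps one shared reserve. Set

$$L=\min\{\delta,2\mu\},\qquad t_0=\delta-L,\qquad M=3m\beta+\tfrac14\kappa mL+2\sqrt{\beta mL}.$$

Here $L$ is the length of the final phase and $M$ is the reserve. Note that $L\ge\mu+\beta$.

**Definition 5.1.** Given a ranking, the **Greedy/Batch** scheduler proceeds as follows.

1. *Greedy phase.* During $[0,t_0)$, each free core starts the unstarted task of highest priority and runs it without interruption. Started tasks that are incomplete at $t_0$ are *carried over*. A carried task that has received service $a_i$ gets the budget $r_i=(\mu_i+\beta-a_i)^+$.
2. *Selection.* At $t_0$, unstarted tasks are *selected* in priority order. Selection stops at the first task whose inclusion would violate
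$$\sum_{\text{carried}}r_i+\sum_{\text{selected}}\mu_i\le mL-M. \tag{12}$$
A selected task gets the budget $r_i=\mu_i+\beta$. The carried and selected tasks form the *batch*.
3. *Batch phase.* Run the $m$ batch tasks with the largest remaining budgets, or all of them if fewer remain, breaking ties by priority. A task departs when it completes or exhausts its budget. Revise the choice at every departure and every $\beta$ time units.

This scheduler is anonymous. It uses only the means $\mu_i$ and the bounds $\mu$ and $\sigma$.

### 5.2. Performance Analysis of LDF+Greedy/Batch

**Theorem 5.2.** *Let $0<\sigma\le\mu<\delta$. For NBUE workloads with means at most $\mu$ and standard deviations at most $\sigma$, the efficiency ratio of LDF+Greedy/Batch is at least*

$$\gamma_3=1-\frac\mu\delta\Big(\frac1{\sqrt m}+4\sqrt\kappa\Big)^2,$$

*where $\kappa$ is given by (2).*

Intuitively, the greedy phase absorbs fluctuations at no cost. The batch has value $O(m\mu)$, and about a fraction $\kappa$ of it is lost. Two points need care. Tasks running at $t_0$ tend to be unusually long, and the bound must hold for sets of users whose total load is far below $m\delta$.

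We say the batch *overruns* if some task has not departed by time $\delta$. The following lemma is proved in the Appendix.

**Lemma 5.3.** *Suppose $\sigma\le\beta$. Given any history up to $t_0$, the batch overruns with probability at most $\kappa/2$.*

*Proof of Theorem 5.2.* We may assume $\gamma_3>0$. Then $\sigma\le\beta$, since otherwise $\kappa=1$ and $\delta<2\mu$, which makes $\gamma_3$ negative. So $\kappa=\sigma^2/\beta^2$, and Chebyshev's inequality gives $\Pr(W_i>\mu_i+\beta)\le\kappa$. Put

$$\epsilon_1=\frac{M+\mu+m\beta}{m\delta},\qquad\epsilon_2=\frac{21}2\cdot\frac{\kappa\mu}\delta .$$

Using $\beta\le\kappa\mu$ and $L\le2\mu$,

$$\epsilon_1+\epsilon_2\le\frac\mu\delta\Big(\frac1m+2\sqrt{\frac{2\kappa}m}+15\kappa\Big)\le1-\gamma_3<1 .$$

By Proposition 2.3, it suffices to show that for every nonempty $S$ and every $\mathbf d\in D(S)$,

$$\sum_{i\in S}\mu_ip_i(\mathbf d)\ge(1-\epsilon_1-\epsilon_2)\,\mathrm E[T_S]. \tag{13}$$

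Call a task *admitted* if it is started in the greedy phase or selected. The admitted tasks form a prefix of the ranking. The left side of (13) equals $A-\Phi$, where

$$A=\sum_{i\in S}\mu_i\Pr(i\text{ is admitted}),\qquad\Phi=\sum_{i\in S}\mu_i\Pr(i\text{ is admitted and fails}).$$

*Step 1: admitted value.* Admission of $i$ is independent of $W_i$. So $A$ is the expected total workload of the admitted tasks of $S$. Whether all of $S$ is admitted is known at time $t_0$. If it is, this total workload is at least $T_S$.

Otherwise all admitted tasks belong to $S$, no core idles before $t_0$, and the left side of (12) exceeds $mL-M-\mu$. Given the history, each of the at most $m$ carried tasks has mean residual workload

$$\mathrm E[W_i-a_i\mid W_i>a_i]\ge(\mu_i-a_i)^+\ge r_i-\beta.$$

The conditional mean of the total admitted workload is therefore at least

$$mt_0+(mL-M-\mu)-m\beta=(1-\epsilon_1)m\delta .$$

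Since $T_S\le m\delta$, the two cases together give

$$A\ge(1-\epsilon_1)\,\mathrm E[T_S]. \tag{14}$$

*Step 2: failures when $\delta\le7\mu$.* An admitted task $i$ fails only if it is in the batch and either $W_i>\mu_i+\beta$ or the batch overruns. Admission is independent of $W_i$ and is decided by time $t_0$. Lemma 5.3 thus gives $\Phi\le\frac32\kappa A\le\epsilon_2A$. With (14), this proves (13).

*Step 3: failures when $\delta>7\mu$.* Now $L=2\mu$ and $t_0>5\delta/7$. Write $\theta=\mathrm E[T_S]/t_0$.

In the greedy phase, each core $c$ serves $S$ during an initial interval $[0,\tau_c)$, and $\sum_c\tau_c\le T_S$. A core that carries over a task of $S$ has $\tau_c=t_0$. So the expected number of carried tasks of $S$ is at most $\theta$, and their expected total value is at most $\mu\theta$.

If a task of $S$ is selected, then every $\tau_c$ equals $t_0$, so $T_S\ge mt_0$. The selected tasks have total value at most $2m\mu$ by (12). Hence the selected tasks of $S$ have expected total value at most $2\mu\theta$.

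It follows that overruns contribute at most $\frac32\kappa\mu\theta$ to $\Phi$. Selected tasks with $W_i>\mu_i+\beta$ contribute at most $2\kappa\mu\theta$. It remains to treat carried tasks with $W_i>\mu_i+\beta$.

Let $Q(x)$ be the expected total value of the tasks of $S$ started in $[t_0-x,t_0)$. A task's start time is independent of its workload, so $Q(x)$ is also their expected total workload. Core $c$ spends at most $x\tau_c/t_0$ time on $S$ in this interval. By (1), the carried tasks of $S$ have expected total residual workload at most $\mu\theta$. Hence

$$Q(x)\le(x+\mu)\theta\qquad\text{for all }x\ge0 .$$

A task started at time $t_0-x$ is carried over and exceeds $\mu_i+\beta$ exactly when $W_i>\max\{x,\mu_i+\beta\}$. Since $\sigma^2=\kappa\beta^2\le\kappa\mu^2$, Chebyshev's inequality bounds the probability of this by

$$\varphi(x)=\begin{cases}\kappa,&x\le2\mu,\\ \kappa\mu^2/(x-\mu)^2,&x>2\mu.\end{cases}$$

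Write $\varphi(x)=\int_x^\infty(-\varphi'(y))\,dy$ and exchange the order of integration. The contribution of these tasks to $\Phi$ is at most

$$\int_{2\mu}^\infty(-\varphi'(y))\,Q(y)\,dy\le2\kappa\mu^2\theta\int_{2\mu}^\infty\frac{y+\mu}{(y-\mu)^3}\,dy=4\kappa\mu\theta .$$

Altogether $\Phi\le\frac{15}2\kappa\mu\theta\le\epsilon_2\,\mathrm E[T_S]$. With (14), this proves (13). ∎

### 5.3. The Optimal Worst-Case Loss

**Corollary 5.4.** *For all $m\ge1$ and $0<\sigma\le\mu<\delta$, the optimal worst-case loss with anonymous schedulers and NBUE workloads satisfies*

$$\frac1{72}\cdot\frac\mu\delta\Big(\frac1m+\kappa\Big)\ \le\ \ell^*\ \le\ 17\cdot\frac\mu\delta\Big(\frac1m+\kappa\Big).$$

*In particular, if $\delta\ge\mu+(\mu\sigma^2)^{1/3}$, then*

$$\ell^*=\Theta\Big(\frac{\mu}{m\delta}+\frac{(\mu\sigma^2)^{1/3}}\delta\Big).$$

*Proof.* The lower bound follows from Theorem 4.3 and $\max\{x/8,y/64\}\ge(x+y)/72$. The upper bound follows from Theorem 5.2 and $(x+4y)^2\le17(x^2+y^2)$. ∎

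We have not optimized the constants. The guarantee $\gamma_3$ exceeds $\gamma_1$ exactly when $1/\sqrt m+4\sqrt\kappa<1$, which requires $\sigma<\mu/64$. In all other cases LDF+Greedy is itself optimal up to a constant factor.

## 6. Conclusion

For NBUE workloads and anonymous task schedulers, we have determined the worst-case loss of prioritization-based resource allocation up to a constant factor. The two guarantees of Du and de Veciana correspond to $\sigma=\mu$ and $\sigma\to0$, and both have the best possible order within this class. Between these extremes there is a worst-case loss of order at least $(\mu\sigma^2)^{1/3}/\delta$ that no number of cores removes. Avoiding it requires telling the scheduler more than the ranked list of workload distributions.

The sharp constants remain open. We also do not know whether a scheduler that sees user names can do better when the ranking must be produced by LDF.

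## 7. Appendix

### 7.1. Proof of Lemma 5.3

Condition on the history up to $t_0$, and measure time and service from $t_0$. Imagine that the batch phase continues until every task has departed, and let $H$ be its length. We must show that $\Pr(H>L)\le\kappa/2$.

Every budget is at most $\mu+\beta\le L$. If no task is selected, the batch has at most $m$ tasks and $H\le L$. So assume some task is selected. Then (12) holds, and $\sum_{\text{selected}}\mu_i\le mL$.

For a carried task let $y_i=r_i$. For a selected task let $y_i$ be the point of $[\mu_i-\beta,\mu_i+\beta]$ nearest to $W_i$. In both cases the task receives at most $y_i$ service in the batch phase, and $r_i\le y_i+2\beta$.

*Length of the batch.* We claim that

$$H\le\max\Big\{L,\ \frac1m\sum_iy_i+3\beta\Big\}. \tag{15}$$

Let $j$ be a last task to depart. If $j$ never waits, then $H\le r_j\le L$. Otherwise let $\tau$ be the last revision time, counting time 0, at which $j$ is not chosen. From time $\tau+\beta$ at the latest, $j$ runs until it departs. So its remaining budget at $\tau$ is at least $H-\tau-\beta$.

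The $m$ tasks chosen at $\tau$ have at least this much budget left. By time $\tau$, each of them has therefore received service at most

$$r_i-(H-\tau-\beta)\le y_i+3\beta-(H-\tau).$$

Every other task has received at most $y_i$. More than $m$ tasks are present at $\tau$, so no core has idled before then. Hence $m\tau\le\sum_iy_i+m(3\beta-H+\tau)$, which proves (15).

*Concentration.* For a selected task, $y_i\le W_i+(\mu_i-W_i-\beta)^+$. The last term vanishes if $\mu_i\le\beta$. Otherwise the inequality $(z-\beta)^+\le z^2/(4\beta)$ bounds its mean by $\sigma^2/(4\beta)=\kappa\beta/4\le\kappa\mu_i/4$. In either case $\mathrm E[y_i]\le(1+\kappa/4)\mu_i$.

Let $Z=\sum_{\text{selected}}(y_i-\mathrm E[y_i])$. By (12) and the definition of $M$,

$$\sum_iy_i\le mL-3m\beta-2\sqrt{\beta mL}+Z.$$

By (15), an overrun therefore requires $Z>2\sqrt{\beta mL}$.

The terms of $Z$ are independent, centered, and bounded by $2\beta$ in absolute value. Each $y_i$ is a 1-Lipschitz function of $W_i$, so $\mathrm{Var}(y_i)\le\mathrm{Var}(W_i)\le\min\{\sigma,\mu_i\}^2\le\sigma\mu_i$. Hence

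$$v:=\mathrm{Var}(Z)\le\sigma mL=\sqrt\kappa\,\beta mL,\qquad \mathrm E[Z^4]\le3v^2+4\beta^2v .$$

Finally, $\beta\le\kappa\mu\le\kappa mL$ and $\kappa\le1$, so Markov's inequality gives

$$\Pr\big(Z>2\sqrt{\beta mL}\big)\le\frac{3v^2+4\beta^2v}{16(\beta mL)^2}\le\frac{3\kappa}{16}+\frac{\sqrt\kappa\,\beta}{4mL}\le\frac{7\kappa}{16}\le\frac\kappa2 .$$

∎
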